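# A Short Proof of Strong Consistency of BRPA Estimators for Errors Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Gao proved that the best-r-point-average (BRPA) estimator converges almost surely to a well-separated maximizer of a regression function, provided that the errors are i.i.d. and bounded above and that the design, fixed or i.i.d., gives a positive share to each near-optimal set. We prove their theorem by one comparison of responses and one application of Markov's inequality, with no distribution theory of order statistics. The argument also gives an exponential error bound, which we evaluate for their simulation model.

**Key words:** BRPA estimator, nonparametric regression, strong consistency, random search

Let the observations $(X_1,Y_1),\dots,(X_n,Y_n)$ follow the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $m$ is a Lebesgue measurable function on a bounded closed convex set $D\subset\mathbf R^d$ and the errors $\varepsilon_i$ are i.i.d. We wish to locate the maximizer $x_0$ of $m$. Given a positive integer $r\le n$, let $I_n$ be the set of indices of the $r$ largest responses, with ties broken by index. The BRPA estimator is

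$$\hat x_0(r)=\frac1r\sum_{i\in I_n}X_i. \tag{2}$$

This estimator, which needs no fit of the regression function, goes back to Changchien [1]. Chen et al. [2] gave conditions for weak consistency together with rates, and their results were extended in [3–5]; we follow [6] for this history. Zhu and Gao [6] proved strong consistency for errors bounded above. They integrate the joint density of two order statistics to show that the largest $[n^\beta]$ errors, $\beta<1/2$, lie close together. They then use Bernstein's inequality to show that enough of these errors are attached to near-optimal design points.

For $r=1$ and an i.i.d. design, (2) is pure random search with noisy evaluations. Proving convergence through repeated visits to a near-optimal set is classical in that subject; see Solis and Wets [7] for the noiseless case. Devroye and Krzyżak [8], which we cite from memory, discuss the noisy case under stability conditions on the extreme errors. For Lipschitz functions and bounded noise, Han et al. [9, Theorem 3] give conditions and a rate for the best response to converge in probability to the maximum of the function plus the upper endpoint of the noise.

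In this paper we reprove the theorem of [6]. We keep its comparison of two nested near-optimal sets, but measure each error against the fixed endpoint, as is natural from the viewpoint of [9]. The errors then never have to be ranked, and the events to be counted are independent.

## 1 Main Result and Its Proof

Write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of $A$. For $\delta>0$, put

$$A(\delta)=\{x\in D: m(x)\ge m(x_0)-\delta\},\qquad \rho(\delta)=\sup_{x\in A(\delta)}\|x-x_0\|,$$

$$s_n(\delta)=\sum_{i=1}^nP(X_i\in A(\delta)).$$

For a fixed design, $s_n(\delta)$ is simply the number of design points in $A(\delta)$. The conditions are those of [6], with the meaning of B1 made explicit.

**A1** The point $x_0\in D$ is the only maximizer of $m$.

**A2** $|A(\delta)|>0$ for every $\delta>0$, and $\rho(\delta)\to0$ as $\delta\to0$.

**B1** The design points are nonrandom, possibly depending on $n$, and follow a density $g$ on $D$, in the sense that $s_n(\delta)/n\to\int_{A(\delta)}g$ for every $\delta>0$.

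**B2** The design points are i.i.d. with a density $g$ on $D$ and are independent of the errors.

**C** The errors are i.i.d., and their distribution function $F$ has a density and a finite upper endpoint $\omega=\sup\{x:F(x)<1\}$.

**Theorem 1** (Zhu and Gao [6]) Suppose that A1, A2 and C hold, and that B1 or B2 holds with $g>c$ on $D$ for some $c>0$. Then, for every fixed $r$, $\hat x_0(r)\to x_0$ almost surely.

**Remark 1** Under either B1 or B2, $s_n(\delta)/n$ tends to $\int_{A(\delta)}g\ge c|A(\delta)|>0$. Hence

$$\liminf_{n\to\infty}s_n(\delta)/n>0\quad\text{for every }\delta>0. \tag{3}$$

The density $g$ enters the proof only through (3).

**Proof of Theorem 1** Fix $\delta>0$. By the definition of $\omega$, we have $q=P(\varepsilon_1>\omega-\delta)>0$, and after discarding a null set all errors are at most $\omega$. Call an index $i\le n$ *good* if

$$X_i\in A(\delta)\quad\text{and}\quad\varepsilon_i>\omega-\delta,$$

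and let $N_n$ be the number of good indices.

If $i$ is good and $X_j\notin A(2\delta)$, then

$$Y_j<m(x_0)+\omega-2\delta<Y_i. \tag{4}$$

So when $N_n\ge r$, no such $j$ belongs to $I_n$. All $r$ selected points then lie within distance $\rho(2\delta)$ of $x_0$, and so does their average.

Under either design, the indices are good independently of one another, with probabilities $p_i=qP(X_i\in A(\delta))$. By Markov's inequality and $1-u\le e^{-u}$,

$$P\big(\|\hat x_0(r)-x_0\|>\rho(2\delta)\big)\le P(N_n<r)\le 2^r\,E\,2^{-N_n}=2^r\prod_{i=1}^n\Big(1-\frac{p_i}2\Big)\le 2^re^{-qs_n(\delta)/2}. \tag{5}$$

The last expression is summable in $n$ by (3). The Borel–Cantelli lemma gives $\limsup_n\|\hat x_0(r)-x_0\|\le\rho(2\delta)$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ and using A2 proves the theorem. ∎

**Remark 2** The estimate of $P(N_n<r)$ in (5) is the usual Chernoff argument. The proof uses neither the density of $F$ nor the boundedness, closedness or convexity of $D$. It also applies unchanged to $r=r_n=o(n)$, since the right side of (5) still decays exponentially.

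**Remark 3** Zhu and Gao do not define what it means for a fixed design to follow $g$. Their proof uses a binomial count with success probability $|A(\delta)|$, and thus takes $A(\delta)$ to receive a positive share of the design. Our proof covers every reading of B1 that gives (3).

One might instead ask only that the empirical distribution of the design converge weakly to the law with density $g$. This gives (3) whenever each $A(\delta)$ contains an open ball, as it does if $m$ is continuous at $x_0$ on the convex set $D$.

For merely measurable $m$, that weaker reading would make the theorem false. Take $D=[0,1]$ and $X_i=i/n$. Let $m(x)=x-2$ at the rationals in $(0,1]$, and $m(x)=-x$ elsewhere. Then A1 and A2 hold with $x_0=0$. But the data are the same as for the regression function $x-2$, so $\hat x_0(r)\to1$ almost surely by Theorem 1.

## 2 The Simulation Model

The simulations in [6] use $m(x)=\exp(-(x-1)^2)$, an i.i.d. $N(0,1)$ design and independent $U[-1,1]$ errors. Here $D=\mathbf R$ and $g$ is not bounded away from zero, so the model lies outside Theorem 1 as stated. Inequality (5) needs neither restriction and still applies.

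Let $\varphi$ be the standard normal density. For $0<t\le1$, take $\delta=t^2/4$, so that $q=t^2/8$. Since $1-e^{-u}\le u$, the set $A(\delta)$ contains $[1-t/2,1]$, and therefore $s_n(\delta)\ge n\varphi(1)t/2$. Since $2\delta\le1/2$, we also have $\rho(2\delta)^2=-\log(1-2\delta)\le4\delta=t^2$. Thus (5) yields

$$P\big(|\hat x_0(r)-1|>t\big)\le 2^r\exp\big(-\varphi(1)\,nt^3/32\big),\qquad 0<t\le1,\quad n\ge r. \tag{6}$$

For fixed $r$, the error is therefore $O_P(n^{-1/3})$; see [2, 4, 9] for general results on rates. Table 1 reproduces the deviations reported in [6], and no new simulations were run. Although (6) is only an upper bound, the observed ratios are close to the factor $4^{1/3}\approx1.59$ that this rate suggests.

**Table 1** Mean absolute deviations reported in [6], and their ratios.

| | $r=1$ | $r=5$ |
|---|---|---|
| $n=100$ | 0.148 | 0.120 |
| $n=400$ | 0.095 | 0.076 |
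| Ratio | 1.56 | 1.58 |
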